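# A Truthful Auction for the Adwords Problem: Second-Price Revenue with Private Bids and Budgets, Offline and under Random Permutations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a search engine selling queries to advertisers who may lie about both their bids and their budgets. There is no prior on the advertisers, and all the queries may be different. The goal is revenue. No truthful auction can extract the value of a bidder who faces no competition, so we compare with the best revenue obtainable from second-price sales that the runners-up could also have paid for. Up to a factor of 2, this is the Adwords optimum with the revenue of each query discounted by its market concentration.

We give a truthful auction that earns a constant fraction of this benchmark on every instance. We then show that, when the queries arrive in random order, any truthful offline auction can be run online while remaining exactly truthful in expectation, at a loss that vanishes for small bids. The constant-factor guarantee extends to any number of slots. No constant is possible if the budgets of the runners-up are ignored, or if the order is adversarial.

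**Categories and Subject Descriptors:** F.2.m [Analysis of Algorithms and Problem Complexity]: Miscellaneous

**General Terms:** Algorithms, Economics

**Keywords:** Adwords, Truthful Auctions, Budgets, Revenue, Random Permutation

## 1. INTRODUCTION

Search advertising is sold by auction, to bidders with budgets, over an enormous number of distinct queries. The Adwords problem of Mehta *et al.* [21] isolates the allocation side of this market: bids are taken at face value, and winners pay what they bid. Devanur and Hayes [8] showed that this problem admits a $1-\epsilon$ competitive algorithm when bids are small and the queries arrive in random order. They left incentives aside, noting that a truthful auction was not known even offline. They also asked what can be done with second-price payments and multiple slots.

This paper takes up the strategic problem, with the same objective of revenue:

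> There are $n$ bidders and $m$ queries. Bidder $i$ has a private budget $B_i>0$ and a private value $u_{ij}\ge 0$ for each query $j$. The auction collects reports, gives each query to at most one bidder, and charges each bidder an amount between 0 and her reported budget. Her utility is her total value minus her payment, or $-\infty$ if the payment exceeds her true budget.
>
> In the *online* version, $m$ is known and the reports are fixed at the start of the day. The queries then arrive in uniformly random order. The auction sees the budgets at the start, but sees the bids on a query only when it arrives, and must allocate it at once. Payments are collected at the end of the day.

An auction is *truthful* if, whatever the others report, an honest report maximizes a bidder's expected utility and makes it nonnegative. Online, the expectation includes the order. An auction is *universally truthful* if this holds for every outcome of its coins. We write $b_{ij}=\min\{u_{ij},B_i\}$ and call it the *bid*.

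The first question is what to compare with. The Adwords optimum OPT is out of reach, because a lone bidder can understate her values and budget without losing anything to a rival. Without budgets, the natural target is the Vickrey revenue, the sum of the second-highest bids. With budgets, we ask that the competition behind each price be backed by money. Imagine a seller who knows everything. For each query she picks two bidders, possibly at random, and sells to the higher one at the lower one's bid. The price counts against the budgets of *both*. Let $\mathrm{OPT}_2$ be the most she can earn (Section 2 gives the LP). We call an auction *$c$-competitive* if its expected revenue is always at least $c\cdot\mathrm{OPT}_2$.

### 1.1 Our Results and Techniques

Our main result needs no assumption on the size of the market, the number of keywords, or the size of the bids. We have not tried to optimize the constant.

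**THEOREM 1.** *There is a universally truthful offline auction that is $1/30000$-competitive.*

When budgets are ample, $\mathrm{OPT}_2$ is exactly the Vickrey revenue. In general it measures the contested part of OPT (Lemma 3). For example, call a set of identical queries a keyword. Suppose that in some optimal allocation no bidder supplies more than a $1-\delta$ share of the revenue of any keyword. Then $\mathrm{OPT}_2\ge\delta\,\mathrm{OPT}/2$, so the auction earns $\Omega(\delta)$ times the first-price optimum itself.

Our second result says that, under random permutations, the online problem is essentially no harder than the offline one.

**THEOREM 2.** *Any truthful $c$-competitive offline auction can be converted into a truthful online auction that is $c/2$-competitive. On instances with $u_{ij}\le\gamma B_i$ for all $i,j$, the same online auction is $(1-3\sqrt\gamma)c$-competitive.*

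Theorem 11 extends the constant-factor guarantees to multiple slots. Neither the benchmark nor the random order can be relaxed:

- If a bidder may serve as runner-up for sales worth $L$ times her budget, the best possible ratio is $\Theta(1/L)$ (Theorem 12). In particular, no truthful auction earns a constant fraction of OPT, or of the second-price optimum that ignores the runners-up's budgets.
- An online auction that is truthful for every fixed order has ratio $O(1/n)$, even with public budgets and small bids (Theorem 13).

The auction has a familiar outline: sample some bidders, learn a price for each query from them, and post these prices to the rest. The difficulty is in the learning. The highest sampled bid is a bad price, since it may come from a bidder who bids high on everything and has almost no money. Solving the Adwords LP on the sample removes such bidders. However, it may also use up the budgets of serious bidders on queries that nobody else wants, leaving the contested queries free. Nor is uniform convergence available, since there can be far more prices than bidders. We use three ideas.

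- We learn the prices from a *shadow auction* on the sample, run with play money, in which the winner and the runner-up both pay the second price. A bidder is charged only where she meets competition.
- We do not try to show that the shadow auction is stable when bidders are added. Instead, we evaluate its prices against the sales of an *independent copy* of itself. This works because little of a bidder's expected spending can occur at times when she is unlikely to have money left.
- To go online, we make each bidder's expected utility an exact positive combination of her utilities in offline auctions on random subsets of the queries. Sampling error then affects revenue but not incentives.

### 1.2 Other Related Work

Random sampling auctions, and the use of benchmarks that require two bidders, are due to Goldberg *et al.* [17]. Borgs *et al.* [6] and Abrams [1] gave prior-free revenue guarantees with private budgets for *identical* items, provided no bidder dominates. These are the closest results to Theorem 1. Eden, Feldman and Vardi [12] treat identical items with online bidders in large markets. Devanur, Ha and Hartline [7] treat a single position auction with a common budget. For heterogeneous items, Bhattacharya *et al.* [5] assume a known prior, while the learning approach of Balcan *et al.* [4] needs a market that is large relative to the complexity of the class of prices. We know of no earlier prior-free, constant-factor revenue guarantee for arbitrarily many keywords with private values and budgets.

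Other work on budgets pursues efficiency. The clinching auctions of Goel, Mirrokni and Paes Leme [15, 16] are Pareto optimal, with public budgets and one private value per bidder. Liquid welfare [10] was approximated within a constant, under large-market or competitive-market assumptions, by Lu and Xiao [19] and by Fotakis, Lotidis and Podimata [13]. The latter also run a greedy algorithm on a sample and post prices. Our Lemma 5 is a standard argument about posted prices, in the style of [9].

Second-price revenue with budgets was studied without incentives in [2, 3, 14]. There the price counts only against the winner's budget.

The allocation rule behind Theorem 2, which re-solves a scaled problem after every arrival, is that of Kesselheim *et al.* [18]. Reiffenhäuser [23] made a rule of this kind truthful for matching when the *arriving* side is strategic. Here the strategic bidders stay all day, and their early bids influence all later decisions.

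## 2. AUCTION

We first define the benchmark. A *sale* $\sigma=(j,i,k)$ consists of a query $j$ and two distinct bidders. The *winner* $i$ has the higher bid, with ties broken by index, and $k$ is the *runner-up*. The price of the sale is $r_\sigma=\min\{b_{ij},b_{kj}\}=b_{kj}$. Then $\mathrm{OPT}_2$ is the value of

$$\begin{aligned}
\max\quad&\sum_\sigma r_\sigma y_\sigma\\
\text{s.t. for all queries } j,\quad&\sum_{\sigma\text{ on }j}y_\sigma\le1,\\
\text{for all bidders } l,\quad&\sum_{\sigma\ni l}r_\sigma y_\sigma\le B_l,\\
&y_\sigma\ge0.
\end{aligned}$$

We call a feasible $y$ a *schedule*, and the left side of bidder $l$'s constraint her *liability*. Two operations will be useful.

- *Discounting.* A sale may be booked at any price $r'\le r_\sigma$, by multiplying $y_\sigma$ by $r'/r_\sigma$.
- *Trimming.* If some liabilities exceed given caps, we can scale down the sales of the offending bidders, one bidder at a time. The value lost is at most the total excess.

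For comparison, OPT is the maximum of $\sum_{i,j}b_{ij}x_{ij}$ over *allocations*: vectors $x\ge0$ with $\sum_i x_{ij}\le1$ and $\sum_jb_{ij}x_{ij}\le B_i$. Given an allocation, let $R_j=\sum_ib_{ij}x_{ij}$ be the revenue of query $j$. Let $h_j=\sum_i(b_{ij}x_{ij}/R_j)^2$ be its Herfindahl index, the sum of the squared revenue shares. Queries with $R_j=0$ are omitted.

**LEMMA 3.** *Let $\Gamma=\max_x\sum_jR_j(1-h_j)$. Then $\Gamma/2\le \mathrm{OPT}_2\le2\Gamma$.*

*Proof:* Given $x$, put $\ell_{ij}=b_{ij}x_{ij}$, and give the sale $\sigma=(j,i,k)$ weight $y_\sigma=\ell_{ij}x_{kj}/R_j$. The weights on $j$ sum to at most $\sum_kx_{kj}\le1$. Since $r_\sigma y_\sigma=\ell_{ij}\ell_{kj}/R_j$, the liability of any bidder $l$ on $j$ is at most $\ell_{lj}$. So $y$ is a schedule. Its value on $j$ is $(R_j^2-\sum_i\ell_{ij}^2)/(2R_j)=R_j(1-h_j)/2$.

Conversely, given $y$, let each sale $\sigma$ with $r_\sigma>0$ add $r_\sigma y_\sigma/(2b_{lj})\le y_\sigma/2$ to $x_{lj}$, for both of its bidders $l$. This gives an allocation with the same revenue, in which every share is at most $1/2$. Hence $h_j\le1/2$. □

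The example after Theorem 1 follows by averaging $x$ over the queries of each keyword, since $h_j$ is at most the largest share.

We now give the auction. All quantities in it are computed from the reports.

**Algorithm 2.1: SHADOW-AND-POST**

> Put each bidder in $S$ independently with probability $1/4$.
> Give each $k\in S$ an account holding $B_k$ in play money. She is *active* while it is positive.
>
> **for** $j\leftarrow1$ **to** $m$
> - Let $f_j\ge s_j$ be the two highest bids on $j$ by active bidders (0 if missing).
> - If there are two such bidders, let $w_j$ be the minimum of $s_j$ and their two balances, and debit $w_j$ from both. Otherwise let $w_j=0$.
> - With probability $1/8$ let $p_j=f_j$. Otherwise let $p_j=s_je^{-\xi}$, with $\xi$ uniform in $[0,7]$.
>
> **for each** $i\notin S$, in order of index
> - Offer her every unsold query $j$ at price $p_j/2$.
> - Sell her a set that maximizes her utility within her budget.

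Members of $S$ receive nothing and pay nothing. Every other bidder gets her favorite option from a menu that does not depend on her report. So the auction is universally truthful.

Choosing the best set is a knapsack problem, which can be left to the bidder. Alternatively, we may sell fractions of queries, interpreted as probabilities. The choice is then greedy, the auction runs in polynomial time, and it is truthful in expectation. The analysis covers both versions.

## 3. COMPETITIVE ANALYSIS

Let REV be the revenue, let $W=\sum_jw_j$, and let $M=\mathbf E W$. The proof has two steps:

- Show that the revenue is large if some fixed schedule has runners-up who are likely to be active when they are needed (Lemma 6).
- Show that such a schedule always exists (Lemma 8).

We say that $k$ is *active at $j$* if $k\in S$ and her balance is positive just before query $j$. We say that she is *exhausted* if $k\in S$ and her final balance is zero.

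**DEFINITION 4.** *The survival probability of $k$ at $j$ is $a_{kj}=\mathbf{Pr}(k\text{ is active at }j\mid k\in S)$. The score of a schedule $y$ is*

$$G(y)=\sum_{\sigma=(j,i,k)}r_\sigma y_\sigma\,(a_{kj}-1/4)^+ .$$

These numbers depend on the instance, but not on the outcome of the sampling.

For every $S$ we have

$$\sum_{k\text{ exhausted}}B_k\le2W\qquad\text{and}\qquad\sum_js_j\le3W. \tag{1}$$

The first inequality holds because the debits total $2W$. For the second, suppose $w_j<s_j$. Then one of the top two bidders, say $l$, runs out of money at $j$, and $s_j\le b_{lj}\le B_l$. Each bidder runs out at most once, so these queries contribute at most $2W$. The others contribute at most $W$.

**LEMMA 5.** *For every schedule $y$ and every outcome of the coins,*

$$\sum_{\sigma=(j,i,k)}y_\sigma\,p_j\,\mathbf 1[i\notin S,\ p_j\le r_\sigma]\le4\,\mathrm{REV}.$$

*Proof:* If query $j$ is completely sold, it earns $p_j/2$ and its terms sum to at most $p_j$. So such queries contribute at most $2\,\mathrm{REV}$.

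Now consider a nonzero term whose query is not completely sold. Its winner $i$ is outside $S$, and $0<p_j\le b_{ij}$. She left some of $j$ unbought, although it offered her strictly positive utility, so she could not afford it. Its price is at most $B_i/2$, and therefore she paid at least $B_i/2$. The terms with winner $i$ sum to at most her liability, which is at most $B_i$, and so at most twice her payment. Hence these terms also contribute at most $2\,\mathrm{REV}$. □

**LEMMA 6.** *For every fixed schedule $y$,*

$$32\,\mathbf E\,\mathrm{REV}\ge G(y)/4-3e^{-7}M.$$

*Proof:* Fix a sale $\sigma=(j,i,k)$ and a set $S$ for which $k$ is active at $j$. We claim that

$$\mathbf E\big[p_j\mathbf 1[p_j\le r_\sigma]\ \big|\ S\big]\ge(r_\sigma-e^{-7}s_j)/8. \tag{2}$$

We may assume $r_\sigma>0$. If $r_\sigma=f_j$, the choice $p_j=f_j$ already contributes $r_\sigma/8$. Otherwise $k$ is not the highest active bidder, so $r_\sigma\le s_j$. The other choice gives $p_j$ density $1/(8p)$ on $[e^{-7}s_j,s_j]$, and so contributes $(r_\sigma-e^{-7}s_j)^+/8$. This proves (2).

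Next, $\mathbf{Pr}(i\in S\mid k\in S)=1/4$. So, however the survival of $k$ depends on $i$,

$$\mathbf{Pr}(i\notin S\text{ and }k\text{ is active at }j)\ge\tfrac14\,(a_{kj}-\tfrac14)^+.$$

Taking expectations in Lemma 5 now gives

$$4\,\mathbf E\,\mathrm{REV}\ge\frac18\sum_{\sigma=(j,i,k)}y_\sigma\Big(\frac{r_\sigma}4(a_{kj}-\tfrac14)^+-e^{-7}\,\mathbf Es_j\Big).$$

The weights on each query sum to at most 1, and $\sum_j\mathbf Es_j\le3M$ by (1). □

It remains to find a schedule with a large score. The optimal schedule may score nothing, because its runners-up may be exhausted long before it uses them. In that case the shadow auction itself moves a lot of money, and we use its own sales. The next lemma shows that these do not come too late. Let $c_{kj}$ be the expected amount debited from $k$ at query $j$.

**LEMMA 7.** *For every bidder $k$ and every $a\in[0,1]$,*

$$\sum_{j:\,a_{kj}\le a}c_{kj}\le a\sum_jc_{kj}.$$

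*Proof:* The sequence $a_{kj}$ is nonincreasing in $j$. So the queries on the left, if there are any, form a suffix starting at some $j_0$. Put $a_0=a_{kj_0}\le a$. Conditioned on $k\in S$, let $X$ be her expected debit before $j_0$, and $Y$ her expected debit from $j_0$ on.

With probability $1-a_0$ she has spent all of $B_k$ before $j_0$. Hence $X\ge(1-a_0)B_k$ and $Y\le a_0B_k$. It follows that $(1-a_0)Y\le a_0X$, that is, $Y\le a_0(X+Y)$. Multiplying by $\mathbf{Pr}(k\in S)$ gives the lemma. □

**LEMMA 8.** *There is a schedule $y$ with $G(y)\ge M/16$ and $G(y)\ge \mathrm{OPT}_2/172$.*

*Proof:* For each $S$, define $y^S$ as follows: on every query with $w_j>0$, give weight $w_j/s_j$ to the sale between the top two active bidders. A bidder's liability in $y^S$ is her total debit, so $y^S$ is a schedule of value $W$. By convexity, $\bar y=\mathbf Ey^S$ is a schedule of value $M$.

In $\bar y$, the sales on $j$ with runner-up $k$ have value at most $c_{kj}$. Also $\sum_{k,j}c_{kj}=2M$. By Lemma 7, the sales with $a_{kj}\le a$ therefore have value at most $2aM$. So

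$$G(\bar y)=\int_{1/4}^1\sum_{\sigma:\,a_{kj}>a}r_\sigma\bar y_\sigma\,da\ \ge\int_{1/4}^{1/2}(1-2a)M\,da=\frac M{16}.$$

Now let $y^*$ be an optimal schedule, and let $d_k=\mathbf{Pr}(k\text{ is exhausted}\mid k\in S)$. Then $a_{kj}\ge1-d_k$ for all $j$. Taking expectations in (1) gives $\frac14\sum_kd_kB_k\le2M$. The sales with runner-up $k$ have value at most $B_k$, so

$$G(y^*)\ge\tfrac34\mathrm{OPT}_2-\sum_kd_kB_k\ge\tfrac34\mathrm{OPT}_2-8M.$$

Let $y$ be whichever of $\bar y$ and $y^*$ has the larger score. Then $M\le16\,G(y)$, and hence $129\,G(y)\ge\frac34\mathrm{OPT}_2$. □

Applying Lemma 6 to this schedule gives

$$32\,\mathbf E\,\mathrm{REV}\ge\big(\tfrac14-48e^{-7}\big)G(y)\ge\tfrac15\cdot\tfrac1{172}\,\mathrm{OPT}_2 .$$

Thus $\mathbf E\,\mathrm{REV}\ge\mathrm{OPT}_2/27520$, which proves Theorem 1.

## 4. ONLINE ARRIVALS AND MULTIPLE SLOTS

Algorithm 2.1 lets each bidder choose among all the queries at once, and sells one slot per query. We now remove both restrictions.

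### 4.1 Random permutations

Let $\mathcal A$ be any truthful offline auction.

**Algorithm 4.1: RUN-ONLINE($\mathcal A$)**

> **for** $t\leftarrow1$ **to** $m$
> - Let $j_t$ be the arriving query, and let $H_t=\{j_1,\dots,j_t\}$.
> - Simulate $\mathcal A$ with fresh coins on $H_t$, freshly shuffled, with all reported budgets multiplied by $t/m$.
> - Allocate $j_t$ as this simulation does, and record the simulated payments $P_i^t$.
>
> Choose $\tau$ uniformly from $\{1,\dots,m\}$, and charge each bidder $i$ the amount $(m/\tau)P_i^\tau$.

No bidder is charged more than her reported budget.

**LEMMA 9.** *Algorithm 4.1 is truthful, and its expected revenue is $\sum_t\frac1t\,\mathbf E\sum_iP_i^t$.*

*Proof:* Fix any reports. Let $V_i^t$ be the true value of everything that $i$ receives in simulation $t$. Given the set $H_t$, the query $j_t$ is uniform in $H_t$. Because of the shuffle, it is also independent of the outcome of simulation $t$. So the expected value that $i$ really receives at step $t$ is $\mathbf EV_i^t/t$. Her expected payment is $\frac1m\sum_t\frac mt\mathbf EP_i^t$, which gives the formula for the revenue.

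Her payment exceeds her true budget $B_i$ with positive probability exactly when, for some $t$, $P_i^t$ exceeds $tB_i/m$ with positive probability. Let $U_i^t$ be the utility, in simulation $t$, of a bidder with the true values of $i$ and budget $tB_i/m$. We have shown that the expected utility of $i$ equals

$$\sum_{t=1}^m\frac1t\,\mathbf EU_i^t,$$

including when it is $-\infty$. Conditioned on $H_t$, simulation $t$ is a run of $\mathcal A$ on a fixed input, and an honest report by $i$ is an honest report in that run. So honesty maximizes every term and makes it nonnegative. □

Let $\mathrm{OPT}_2^t$ be the benchmark of the instance in simulation $t$, and let $\theta=t/m$.

**LEMMA 10.** *We have $\mathbf E\,\mathrm{OPT}_2^t\ge\theta^2\,\mathrm{OPT}_2$. If $u_{ij}\le\gamma B_i$ for all $i,j$, then also*

$$\mathbf E\,\mathrm{OPT}_2^t\ge\theta\big(1-\sqrt{2\gamma/\theta}\,\big)\mathrm{OPT}_2 .$$

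*Proof:* Restrict an optimal schedule to $H_t$. Its expected value is $\theta\,\mathrm{OPT}_2$. The bids in the simulation are $\min\{u_{ij},\theta B_i\}\ge\theta b_{ij}$. So we may book every sale at $\theta$ times its original price, and this respects the scaled budgets. The first claim follows.

The second claim is trivial for $\theta<\gamma$. Assume $\theta\ge\gamma$, so that the bids are unchanged. Let $\lambda_{lj}\le\gamma B_l$ be the liability of $l$ on $j$ in the optimal schedule. Put $\lambda_l=\sum_j\lambda_{lj}$ and $Z_l=\sum_{j\in H_t}\lambda_{lj}$. Then $\mathbf EZ_l\le\theta B_l$. The events $j\in H_t$ are negatively correlated, so

$$\mathbf{Var}\,Z_l\le\theta\sum_j\lambda_{lj}^2\le\theta\gamma B_l\lambda_l.$$

We use the inequality

$$(z-c)^+\le z^2/(4c)\qquad(z\in\mathbb R,\ c>0). \tag{3}$$

With $\eta=\sqrt{\gamma/(2\theta)}$, it gives

$$\mathbf E\big(Z_l-(1+\eta)\theta B_l\big)^+\le\frac{\mathbf{Var}\,Z_l}{4\eta\theta B_l}\le\frac{\gamma\lambda_l}{4\eta}.$$

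Since $\sum_l\lambda_l=2\,\mathrm{OPT}_2$, these bounds sum to $\eta\theta\,\mathrm{OPT}_2$. Trim to the caps $(1+\eta)\theta B_l$, and divide by $1+\eta$. The result is a schedule for the simulation, with expected value at least $\theta\frac{1-\eta}{1+\eta}\mathrm{OPT}_2\ge\theta(1-2\eta)\mathrm{OPT}_2$. □

If $\mathcal A$ is $c$-competitive, Lemma 9 shows that the expected revenue is at least $c\sum_t\mathbf E\,\mathrm{OPT}_2^t/t$. Theorem 2 now follows from Lemma 10, because $\sum_tt/m^2\ge1/2$ and $\frac1m\sum_t\sqrt{2\gamma m/t}\le2\sqrt{2\gamma}\le3\sqrt\gamma$.

### 4.2 Multiple slots

Suppose each query has slots with known click rates $1=\kappa_1\ge\dots\ge\kappa_n\ge\kappa_{n+1}=0$, which may depend on the query. Bidder $i$ can occupy one slot of query $j$, and values slot $s$ at $\kappa_su_{ij}$. Put $\delta_d=\kappa_d-\kappa_{d+1}$ and $\delta_0=0$.

Among participants with bids $v_1\ge v_2\ge\cdots$ (0 if missing), the VCG auction charges the $s$-th highest $\sum_{d\ge s}\delta_dv_{d+1}$. These are also the payments in the lowest locally envy-free equilibrium of the generalized second price auction [11, 24]. Define her liability as this payment plus $\delta_{s-1}v_s$, which is what she offers for moving up one slot.

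Let $\mathrm{OPT}_{\rm VCG}$ be the largest expected VCG revenue obtainable by choosing a random set of participants for each query, with expected liabilities within the budgets. With one slot, this is $\mathrm{OPT}_2$.

**THEOREM 11.** *For any number of slots, there are truthful auctions with expected revenue at least $\mathrm{OPT}_{\rm VCG}/120000$ offline, and half of that online.*

*Proof:* For each query $j$ and each $d\in\{1,\dots,n\}$, create a *layer* of $d$ single-slot queries, which we call pieces. Assign each bidder independently to a uniformly random piece of the layer. She values that piece at $\delta_du_{ij}$. She values the others at 0, and they are discarded if she receives them. Run Algorithm 2.1 on the pieces, and credit a bidder with click rate $\delta_d$ on $j$ if she wins her own piece of layer $d$.

On any query, any $q$ bidders are credited with at most $\sum_d\delta_d\min\{d,q\}=\kappa_1+\dots+\kappa_q$ in total. A nonnegative vector with this property equals $Q\kappa$, where $Q$ is a convex combination of 0/1 matrices with at most one 1 in each row and column [20, Section 2.C]. So a lottery over slot assignments delivers exactly the credited rates, and the auction is truthful.

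For the revenue, take a participant set of the benchmark, weighted by its probability, and a layer $d$ with $v_{d+1}>0$. In each piece that is assigned at least two of the top $d+1$ participants, book a sale between two of them at the discounted price $\delta_dv_{d+1}$. The $s$-th participant incurs at most $\sum_{d\ge s-1}\delta_dv_{d+1}$, which is her liability in the benchmark. So we obtain a schedule on the pieces.

A given piece is assigned at least two of the $d+1$ with probability $1-2(1-1/d)^d\ge1-2/e>1/4$. The VCG revenue is $\sum_dd\,\delta_dv_{d+1}$. Hence the schedule has expected value at least $\mathrm{OPT}_{\rm VCG}/4$, and Theorem 1 gives the offline bound.

For the online bound, apply Algorithm 4.1 to this auction. The proof of Lemma 9 is unchanged. Each piece belongs to a query of $H_t$ with probability $\theta$, so the first claim of Lemma 10 holds for the pieces. □

## 5. LIMITS OF TRUTHFUL AUCTIONS

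Both bounds in this section hold even if the budgets are public and the bids are arbitrarily small relative to them.

### 5.1 Runners-up without money

Define $\mathrm{OPT}_2^{(L)}$ like $\mathrm{OPT}_2$, but allow bidder $l$ sales worth $B_l$ as winner and, separately, $LB_l$ as runner-up. Dividing such a solution by $L+1$ gives a schedule. So Algorithm 2.1 earns $\Omega(1/L)\cdot\mathrm{OPT}_2^{(L)}$. This is tight.

**THEOREM 12.** *For every integer $L\ge1$, no truthful auction guarantees more than a $6/L$ fraction of $\mathrm{OPT}_2^{(L)}$.*

*Proof:* There are $N=2^L$ keywords, each occurring $q\ge L$ times. Each keyword has its own *local* bidder, with budget $2^L$, who values each occurrence at $V/q$ and everything else at 0. Independently for each keyword, $V=2^l$ with probability $2^{-l}$ for $l=1,\dots,L$, and $V=0$ otherwise. There are also $L$ *global* bidders, each with budget $N/L$. The $l$-th one values every query at $2^l/q$.

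The global bidders pay at most $N$ in total. For a local bidder we use the usual single-parameter argument [22]. Fix the other reports. Let $z_l$ be the expected fraction of her keyword that she receives when $V=2^l$, and let $P_l$ be her expected payment, with index 0 standing for $V=0$. Truthfulness gives $P_0=0$, $z_l\ge z_{l-1}$, and $P_l-P_{l-1}\le2^l(z_l-z_{l-1})$. Since $\mathbf{Pr}(V\ge2^l)\le2^{1-l}$, her expected payment is

$$\sum_l\mathbf{Pr}(V\ge2^l)(P_l-P_{l-1})\le2\sum_l(z_l-z_{l-1})\le2 .$$

So the expected revenue is at most $3N$.

Let $X_l$ be $2^l$ times the number of keywords with $V=2^l$. Pairing their local bidders with global bidder $l$ as runner-up (local bidders win ties) shows that $\mathrm{OPT}_2^{(L)}\ge\sum_l\min\{N,X_l\}$. The variable $X_l$ has mean $N$ and variance at most $2^lN\le N^2$. Therefore

$$\mathbf E\min\{N,X_l\}=N-\tfrac12\mathbf E|X_l-N|\ge N/2,$$

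and the expected benchmark is at least $LN/2$. □

### 5.2 Adversarial order

**THEOREM 13.** *For $n\ge2$, an online auction that is truthful for every fixed arrival order is at most $18/n$-competitive.*

*Proof:* Let every budget be an integer $B\ge1$, let $m=nB$, and let all values lie in $[0,1]$. Fix the order, a bidder, and the other reports. When she reports $v\in[0,1]^m$, let $x_t(v)$ be her probability of receiving the $t$-th query, and let $P(v)$ be her expected payment.

By truthfulness, $U(v)=v\cdot x(v)-P(v)$ is convex, $x(v)$ is a subgradient of $U$ at $v$, and $U(0)=0$. Since the auction is online, $x_t$ depends only on $v_1,\dots,v_t$. Raising the coordinates from 0 one at a time, last coordinate first, gives

$$U(v)=\sum_tg_t(v_t),\qquad g_t(z)=\int_0^zx_t(0,\dots,0,s)\,ds .$$

So $x_t(v)$ is a subgradient of $g_t$ at $v_t$. Also $P(v)=\sum_t\pi_t(v)$, where $\pi_t(v)=v_tx_t(v)-g_t(v_t)$.

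If $v_t=0$, then $\pi_t(v)=0$. If $v_t=1/2$, convexity gives $x_t(v)\le2(g_t(1)-g_t(1/2))\le x_t(\mathbf 1)$, where $\mathbf 1$ is the all-ones report. This implies $\pi_t(v)\le\pi_t(\mathbf 1)$. Finally, $\sum_t\pi_t(\mathbf 1)=P(\mathbf 1)\le B$.

Now let each value independently be $1/2$ with probability $1/n$, and 0 otherwise. By the above, each bidder pays at most $B/n$ in expectation. So the expected revenue is at most $B$.

A query has exactly two nonzero bids with probability $\rho=\frac12(1-1/n)^{n-1}\in[\frac1{2e},\frac14]$. Book a sale on every such query. The liability $Z$ of a bidder is half a binomial variable, with $\mathbf EZ=\mu=\rho B$ and $\mathbf EZ^2\le\mu^2+\mu/2\le3\mu B/4$. By (3), $\mathbf E(Z-B)^+\le3\mu/16$. Trimming gives

$$\mathbf E\,\mathrm{OPT}_2\ge n\mu\big(\tfrac12-\tfrac3{16}\big)\ge nB/18. \qquad\square$$

## 6. CONCLUSION AND OPEN PROBLEMS

We have given a truthful auction for the Adwords problem, offline and under random permutations, that earns a constant fraction of the contested revenue on every instance. Several questions remain.

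- What is the best constant in Theorem 1? Ours is surely far from it.
- The online auction is truthful and individually rational only in expectation, for reports fixed at the start of the day. What is possible if bidders may revise their bids as the queries arrive?
- Can the online auction do without knowing $m$?
- Does Theorem 11 survive if the benchmark may also choose how many slots to sell on each query?
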